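\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Or}{\mathcal{O}_{\K}}
\newcommand{\M}{\mathcal{M}_{\K}}
\newcommand{\Reg}{\mathcal{R}_T}
\newcommand{\Gau}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
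\DeclareMathOperator*{\argmax}{arg\,max}

\title{Projection-free Online Learning of Smooth Losses\\ with $\tilde O(\sqrt T+d)$ Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online convex optimization over a set in $\R^d$ that can be accessed only through one linear optimization per round. For smooth losses, Hazan and Minasyan obtained regret $O(\sqrt d\,T^{2/3})$. Recent lower bounds show that no dimension-free guarantee improves on $T^{3/4}$, which leaves open how much the dimension has to cost.

We show that its cost is additive and linear. Our algorithm makes one linear optimization and at most one gradient evaluation per round. Against an oblivious adversary its regret is $O(\sqrt T)+\tilde O(d)$ with high probability. This is optimal up to logarithmic factors for all $d\le T^{2/3}$, the entire range in which the earlier bound is sublinear. We also show that no such guarantee is possible against adaptive adversaries. The algorithm samples perturbed leaders from a Gaussian that changes only $\tilde O(d)$ times, and runs a stable gradient iteration on the sampled points.
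\end{abstract}

\section{Introduction}

Online gradient descent attains the optimal $\sqrt T$ regret in online convex optimization \citep{zinkevich03}, but it projects onto the decision set in every round. On sets of matrices, flows or matchings, a projection can cost far more than maximizing a linear function. Projection-free algorithms access the set through linear optimization alone. We use the standard of efficiency proposed by \citet{HM20}.

\begin{definition}
An online algorithm is {\bf oracle-efficient} if the number of linear optimizations over the decision set, and of gradient evaluations, is bounded by an absolute constant in each round.
\end{definition}

Online Frank--Wolfe \citep{HK12} is oracle-efficient and has regret $T^{3/4}$.\footnote{In the introduction, the radius of the set, the gradient bound and the smoothness are all equal to one. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides logarithmic factors.} For smooth losses, \citet{HM20} lowered the exponent and obtained $\sqrt d\,T^{2/3}$. They asked whether the factor depending on the dimension can be removed, and whether the exponent is tight. The first question now has a negative answer: when $d$ is a large enough power of $T$, every oracle-efficient algorithm has regret $\Omega(T^{3/4})$, even on linear losses \citep{WGKT26}. It remains to find the optimal regret as a function of both $T$ and $d$.

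\subsection{Our Results}

We find this function, up to logarithmic factors, wherever the bound of \citet{HM20} is sublinear. Section~\ref{sec:statement} gives the dependence on all parameters.

\begin{theorem}[informal]
Algorithm~\ref{alg:main} makes one linear optimization per round over an arbitrary compact convex set in $\R^d$. On every fixed sequence of smooth convex losses, its regret is
\[
O\big(\sqrt T+d\log^3T\,\log(T/\delta)\big)
\]
with probability at least $1-\delta$. For $d\le T^{2/3}$, every algorithm with this oracle access has worst-case expected regret $\tilde\Omega(\sqrt T+d)$.
\end{theorem}

Once $T$ exceeds $d^2$ by a polylogarithmic factor, one linear optimization per round is therefore as good as a projection, up to an absolute constant. For $d\le T^{2/3}$ the bound also improves on, or matches, the $d^{1/4}\sqrt T$ guarantee of Follow-the-Perturbed-Leader (FPL), up to logarithms. That guarantee covers only linear losses.

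The theorem concerns oblivious adversaries, and this is unavoidable. We prove that an adaptive adversary can force regret $\tilde\Omega(\min\{d^{3/2},T^{3/4}\})$ with smooth losses. In dimension about $\sqrt T$, the optimal regret is thus $\tilde\Theta(\sqrt T)$ against one kind of adversary and $\tilde\Theta(T^{3/4})$ against the other.

\citet{HM20} state their results for adaptive adversaries. However, their one-call algorithm repeats a random point throughout a block of rounds, and its analysis needs the losses of the block to be chosen independently of that point. Table~\ref{tab:results} therefore lists their bound as oblivious. We improve on it under the adaptive reading too, since our algorithm then has regret $\tilde O(\sqrt{dT})$.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Losses & Adversary & Regret & Reference\\
\hline
Lipschitz & adaptive & $O(T^{3/4})$ & \citet{HK12}\\
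Linear & oblivious & $O(d^{1/4}\sqrt T)$ & \citet{ALST14}\\
Smooth & oblivious & $O(\sqrt d\,T^{2/3})$ & \citet{HM20}\\
Smooth & oblivious & $O(\sqrt T)+\tilde O(d)$ & {\bf Theorem~\ref{thm:main}}\\
\hline
Smooth & oblivious & $\tilde\Omega(\sqrt T+\min\{d,T^{2/3}\})$ & Theorem~\ref{thm:lower}(a), after \citet{Agg26}\\
Smooth & adaptive & $\tilde\Omega(\sqrt T+\min\{d^{3/2},T^{3/4}\})$ & {\bf Theorem~\ref{thm:lower}(b)}\\
\hline
\end{tabular}
\caption{Regret on general convex sets with one linear optimization per round.}\label{tab:results}
\end{table}

\paragraph{Techniques.} As in \citet{HM20}, we query the oracle at random directions and analyze a smoothed support function. We then use the answers as a model of the decision set and learn on that model. There are two obstacles.
\begin{enumerate}
\item The law of the perturbed leader drifts with the cumulative gradient, so answers become obsolete before many of them can be collected.
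\item A model built from $N$ answers has accuracy $1/\sqrt N$. Using it for $N$ rounds appears to cost $\sqrt N$, and we can afford only a polylogarithmic cost.
\end{enumerate}
To remove the first obstacle, whenever the center of the perturbation moves by a vector $a$ we add $aa^\top$ to its covariance. This raises the smoothed support function, but a learner who can reweight the answers gains enough to pay for the increase. The determinant of the covariance grows at each move, so there are only $\tilde O(d)$ moves.

For the second obstacle, we choose a gradient iteration that is stable under perturbations of the \emph{set}. With smooth losses it stays, on average, within $\tilde O(1/\sqrt N)$ of a trajectory that does not depend on the sample. The sampling error then enters the regret through its square. Closing a run of this iteration with step size $\eta$ costs $\tilde O(1/(\eta N))$, so small samples need large steps. We keep one iterate for each scale of the step size.

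\paragraph{Paper structure.} Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:statement} presents the algorithm and the results. Section~\ref{sec:ideal} bounds the regret up to a sum of sampling errors, and Section~\ref{sec:samples} bounds those errors. Section~\ref{sec:lower} proves the lower bounds. The appendices contain the concentration argument and two auxiliary proofs.

\subsection{Related Work}

\paragraph{Projection-free online learning.} FPL is due to \citet{KV05}, and its analysis through smoothing to \citet{ALST14}. Rates better than $T^{3/4}$ are known on polytopes, with constants that depend on their geometry \citep{GH16}, and on strongly convex sets \citep{WZ21,Mha22a}. On general sets, \citet{Mha22a} obtains $\tilde O((\kappa T)^{2/3})$ with $\tilde O(d)$ calls per round, where $\kappa$ is the asphericity of the set. \citet{GK23} obtain $\tilde O(d^{2/3}T^{2/3})$ for smooth exp-concave losses with $O(T)$ calls in total. Membership and separation oracles allow $\sqrt T$ regret \citep{Mha22b,GK22}, but they provide different information about the set.

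\paragraph{Lower bounds.} Three recent papers show that $T^{3/4}$ is the optimal dimension-free rate. \citet{Sin26} treats deterministic learners, and asks what happens in fixed dimension. \citet{WGKT26} treat randomized learners and linear losses in dimension of order $T^{7/2}$. \citet{Agg26} treats randomized learners and general oracle budgets, and also proves a dimension-free lower bound that depends on the smoothness. Section~\ref{sec:lower} uses Aggarwal's hard set and feasibility argument. Our oblivious lower bound is that construction with its size adjusted to $d$; the adaptive adversary is our addition.

\paragraph{Sources of the tools.} Perturbing along past losses recalls the dropout perturbations of \citet{vEKW14}. Adaptive Gaussian perturbations were recently used for linear bandits by \citet{Wei26}. Counting updates by the growth of a determinant is familiar from \citet{APS11}. Our inner iteration follows the normal map of \citet{Rob92}, as does the stochastic method of \citet{QJM23}. Turning a $1/\sqrt N$ error into $1/N$ by localizing around a population solution is a standard statistical device; see \citet{SSS08}.

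\section{Problem Setting}\label{sec:setting}

The game has $T\ge3$ rounds. In round $t$ the player may call the oracle once. It then plays $x_t\in\K$, suffers $f_t(x_t)$ and observes $\nabla f_t(x_t)$. Its regret is
\[
\Reg=\sum_{t=1}^Tf_t(x_t)-\min_{u\in\K}\sum_{t=1}^Tf_t(u).
\]
An \emph{oblivious} adversary fixes all the losses in advance. An \emph{adaptive} adversary may choose $f_t$ as a function of $x_1,\dots,x_{t-1}$. Norms are Euclidean, $\|a\|_{\Sigma^{-1}}^2=a^\top\Sigma^{-1}a$, logarithms are natural, and $g_{1:s}=g_1+\dots+g_s$.

\begin{assumption}\label{as:set}
The set $\K\subset\R^d$ is compact and convex, and $\|x\|\le D$ on $\K$.
\end{assumption}
\begin{assumption}\label{as:loss}
Each $f_t$ is convex and differentiable, and $\|\nabla f_t\|\le G$ on $\K$.
\end{assumption}

A loss is \emph{$\beta$-smooth} if its gradient is $\beta$-Lipschitz. This may be understood on an open convex neighborhood of $\K$, or on $\K$ itself with gradients taken within its affine hull. We use smoothness only through the following inequality of \citet{BH77}; see Appendix~\ref{app:misc}.

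\begin{lemma}\label{lem:coco}
If $f$ is convex and $\beta$-smooth, then for all $x,x'\in\K$,
\[
\|\nabla f(x)-\nabla f(x')\|^2\le\beta\ip{\nabla f(x)-\nabla f(x')}{x-x'}.
\]
\end{lemma}

\paragraph{Linear optimization oracle.} The oracle is a fixed measurable selection $\Or(y)\in\argmax_{x\in\K}\ip yx$. We write $\M(y)=\ip y{\Or(y)}$ for the support function of $\K$.

\paragraph{Averages of segments.} Any $2N$ oracle answers $v_1,v_1',\dots,v_N,v_N'$ define a subset $P$ of $\K$ with support function $\hat h$:
\begin{equation}\label{eq:P}
P=\frac1N\sum_{k=1}^N\conv\{v_k,v_k'\},\qquad \hat h(r)=\frac1N\sum_{k=1}^N\max\{\ip r{v_k},\ip r{v_k'}\}.
\end{equation}
We call $x\in P$ a \emph{near projection} of $y$ onto $P$ if
\begin{equation}\label{eq:near}
\hat h(y-x)\le\ip{y-x}x+\zeta,\qquad\zeta=D^2/N^2 .
\end{equation}
This says that the Frank--Wolfe gap of $\frac12\|\cdot-y\|^2$ over $P$ is at most $\zeta$. The deterministic Frank--Wolfe method reaches such a point in $O(N^2)$ steps \citep[Theorem~2]{Jag13}. Each step picks one endpoint of each segment. It takes $O(Nd)$ arithmetic operations and makes no call to $\Or$.

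\section{Algorithm and Main Theorem}\label{sec:statement}

Algorithm~\ref{alg:main} runs in \emph{epochs}. Within an epoch, all queries are drawn from one Gaussian $\Gau(\xi,\Sigma)$. An epoch is divided into \emph{phases} of doubling length. Each phase plays on the set $P$ built from the preceding batch of answers, while it collects the next batch (Algorithm~\ref{alg:phase}).

For each step size $\eta_i$ the algorithm keeps a point $p_i$, called an \emph{anchor}. Gradient steps move the current anchor. The corrections that bring it back to $P$ are accumulated in a vector $a$. The epoch closes when $a$ becomes noticeable on the scale of $\Sigma$. The first two rounds of an epoch and its closing round are \emph{idle}, which means that their losses are ignored. All other rounds are \emph{active}.

\begin{algorithm}[h]
\caption{Perturbed Leader with Growing Covariance}\label{alg:main}
\begin{algorithmic}
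\STATE \textbf{Input:} $T$, $G$, $D$, parameter $\rho\ge G/D$, oracle $\Or$
\STATE let $\alpha=1/(40\sqrt{\log T})$, and let $J\ge0$ be the least integer with $2^{J+1}\rho D\ge G\sqrt T$
\STATE set $\eta_i=1/(2^i\rho)$ and $p_i=0$ for $i=0,\dots,J$; set $\xi=0$ and $\Sigma=(\rho D)^2I$
\WHILE{rounds remain}
\STATE start an epoch with $a=0$
\STATE in each of two idle rounds, draw a fresh $W\sim\Gau(\xi,\Sigma)$, then store and play $\Or(W)$
\FOR{$j=0,1,2,\dots$, until the epoch is closed or the game ends}
\STATE let $N=2^j$ and $i=\min\{j,J\}$, and form $P$ as in \eqref{eq:P} from the last $2N$ answers
\STATE run Algorithm~\ref{alg:phase} on $P$ with step size $\eta=\eta_i$ and anchor $p=p_i$
\ENDFOR
\STATE $\xi\gets\xi+a$, \quad $\Sigma\gets\Sigma+aa^\top$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{One Phase (updates $p$ and $a$ in place, and stops if the game ends)}\label{alg:phase}
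\begin{algorithmic}
\STATE $y_1\gets p$
\FOR{$s=1$ \TO $4N$, one round each}
\STATE draw a fresh $W\sim\Gau(\xi,\Sigma)$ and store $\Or(W)$ for the next phase
\STATE play a near projection $x_s$ of $y_s$ onto $P$, and let $r_s=y_s-x_s$
\STATE let $w=p-x_s$, and take the largest $\lambda\in[0,1]$ with $\|a+\lambda w/\eta\|_{\Sigma^{-1}}\le\alpha$
\STATE $a\gets a+\lambda w/\eta$, \quad $p\gets p-\lambda w$
\IF{$\lambda<1$}
\STATE close the epoch and return (this round is idle)
\ENDIF
\STATE observe the gradient $g_s$ of the current loss at $x_s$
\STATE $p\gets x_s-\eta g_s$, \quad $y_{s+1}\gets y_s-\eta(g_s+\rho r_s)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm makes exactly one oracle call in each round. Its other work is polynomial in $d$ and $T$. Our main theorem is the following.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:set} and~\ref{as:loss} hold, let the losses be $\beta$-smooth, and let the adversary be oblivious. For every $\delta\in(0,1)$, Algorithm~\ref{alg:main} with $\rho=\beta+G/D$ satisfies
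\[
\Reg\le\frac32\,GD\sqrt T+C\,(GD+\beta D^2)\,d\,\log^3T\,\log(T/\delta)
\]
with probability at least $1-\delta$, where $C$ is an absolute constant.
\end{theorem}

\begin{remark}
Taking $\delta=1/T$ gives $\E[\Reg]\le\frac32GD\sqrt T+O((GD+\beta D^2)d\log^4T)$. The corresponding bound of \citet{HM20} is $O((GD\sqrt d+\beta D^2)T^{2/3})$. In Theorem~\ref{thm:main}, neither $d$ nor $\beta$ multiplies a power of $T$.
\end{remark}

The lower bounds apply to every randomized learner that obtains its information about $\K$ from the oracle, and that plays in $\K$ almost surely on every instance. The learner has unlimited computation, and may be shown $f_t$ as a function on $\R^d$ after round $t$.

\begin{theorem}\label{thm:lower}
Let $b=\beta D/G\ge1$ and $d_0=\lfloor d/(\lceil8\log2T\rceil+576)\rfloor$. For every learner there are instances with $\beta$-smooth losses, satisfying Assumptions~\ref{as:set} and~\ref{as:loss}, on which
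\begin{enumerate}
\item[(a)] $\E[\Reg]\ge c\,GD\big(\sqrt T+\min\{bd_0,\ d_0^{3/2},\ b^{1/3}T^{2/3},\ T^{3/4}\}\big)$ with an oblivious adversary;
\item[(b)] $\E[\Reg]\ge c\,GD\big(\sqrt T+\min\{d_0^{3/2},\ T^{3/4}\}\big)$ with an adaptive adversary.
\end{enumerate}
Here $c>0$ is an absolute constant.
\end{theorem}

\begin{corollary}\label{cor:minimax}
If $1\le b\le\sqrt d$ and $T\ge bd^{3/2}$, then the minimax expected regret for $\beta$-smooth losses, an oblivious adversary and one oracle call per round is $\tilde\Theta(GD\sqrt T+\beta D^2d)$.
\end{corollary}

Finally, the algorithm retains a guarantee when the hypotheses of Theorem~\ref{thm:main} fail.

\begin{proposition}\label{prop:adaptive}
Let Assumptions~\ref{as:set} and~\ref{as:loss} hold. For any $\rho\ge G/D$, and in particular for $\rho=G/D$, Algorithm~\ref{alg:main} has regret $O(\rho D^2\sqrt{dT}\log^2(T/\delta))$ with probability at least $1-\delta$ against an adaptive adversary.
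\end{proposition}

\section{The Case of Unlimited Samples}\label{sec:ideal}

We first analyze the algorithm as if each batch represented its distribution perfectly, and record the discrepancy as an error term. Fix an epoch. Let $\nu$ be the law of $\Or(W)$ for $W\sim\Gau(\xi,\Sigma)$. Let $v,v'$ be independent draws from $\nu$, and put $\mu=\E v$. Define
\[
S(r)=\E|\ip r{v-v'}|,\qquad h(r)=\ip r\mu+\tfrac12S(r),\qquad h^\circ(r)=\ip r\mu+\tfrac14S(r).
\]
Both $h$ and $h^\circ$ are sublinear, and $h(r)=\E\max\{\ip rv,\ip r{v'}\}\le\M(r)$. Hence $h$ is the support function of a compact convex set $Z\subseteq\K$, which is the population version of $P$. The smaller function $h^\circ$ is all that we need to compete with. The gap between the two will absorb fluctuations in Section~\ref{sec:samples}.

The \emph{sampling error} of a phase is
\begin{equation}\label{eq:err}
\eps=\max\Big\{0,\ \max_s\Big[\rho\sum_{k<s}(h^\circ-\hat h)(r_k)+\frac1\eta(h^\circ-\hat h)(r_s)\Big]\Big\},
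\end{equation}
where $s$ ranges over the steps executed, including a closing step. It would vanish if $P$ were equal to $Z$. Since $1/\eta\le\rho N$ and $s\le4N$, the weights in \eqref{eq:err} have total
\begin{equation}\label{eq:weights}
\rho(s-1)+1/\eta\le5\rho N .
\end{equation}

\begin{theorem}\label{thm:ideal}
Let Assumptions~\ref{as:set} and~\ref{as:loss} hold. In every run of Algorithm~\ref{alg:main}, the number of epochs is $n_e=O(d\log^2T)$, the number of phases is $n_p\le n_e\log_2T$, and
\[
\Reg\le\frac32GD\sqrt T+\rho D^2\big(\sqrt d+5+6n_e+11n_p\big)+\sum_{\rm phases}\eps .
\]
\end{theorem}

The proof uses the potential
\[
\Phi(\xi,\Sigma)=\E_{W\sim\Gau(\xi,\Sigma)}[\M(W)],
\]
which is at least $\M(\xi)$ by Jensen's inequality. The first lemma bounds its growth in an epoch. It is proved in Appendix~\ref{app:misc} by a change of measure.

\begin{lemma}\label{lem:epoch}
If $\|a\|_{\Sigma^{-1}}\le\alpha$, then $\Phi(\xi+a,\Sigma+aa^\top)-\Phi(\xi,\Sigma)\le h^\circ(a)+D\|a\|/T$.
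\end{lemma}

The second lemma shows that each phase earns its share of this growth.

\begin{lemma}\label{lem:phase}
At all times $\|p_i\|\le2D$, $\|y_s\|\le2D$ and $\|r_s\|\le3D$. Consider a phase with $m$ active rounds, which moves its anchor from $p$ to $p^+$ and adds a total of $A$ to $a$. Then $\|A\|\le8\rho DN$, and
\begin{equation}\label{eq:phase}
\sum_{s=1}^m\ip{g_s}{x_s}+h^\circ(A)+\frac{\|p^+\|^2-\|p\|^2}{2\eta}\le\frac{\eta G^2m}2+9\rho D^2+\eps .
\end{equation}
\end{lemma}

\begin{proof}
Put $\gamma=\eta\rho\in[1/N,1]$. Since $G/\rho\le D$, the points $x_s$, $x_s-\eta g_s$ and $x_s-g_s/\rho$ have norm at most $2D$. An anchor is only ever moved towards $x_s$ or set to $x_s-\eta g_s$, and
\[
y_{s+1}=(1-\gamma)y_s+\gamma(x_s-g_s/\rho).
\]
The norm bounds follow by induction. The transfer step preserves $a+p/\eta$. In an active round it leaves $p=x_s$, so the gradient step subtracts $g_s$ from $a+p/\eta$. Therefore
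\begin{equation}\label{eq:conserve}
p^+=y_1-\eta(g_{1:m}+A),\qquad y_1=p,
\end{equation}
and $\|A\|\le4D/\eta+4NG\le8\rho DN$.

Let $Q_s=\ip{y_s}{x_s}-\frac12\|x_s\|^2=\frac12\|x_s\|^2+\ip{r_s}{x_s}$, and note that $Q_1\le\frac12\|y_1\|^2$. We have $y_{s+1}=(x_s-\eta g_s)+(1-\gamma)r_s$ and $x_{s+1}\in P$. Hence, by \eqref{eq:near},
\[
Q_{s+1}\le\tfrac12\|x_s-\eta g_s\|^2+(1-\gamma)\hat h(r_s)
\le Q_s-\eta\ip{g_s}{x_s}-\gamma\ip{r_s}{x_s}+\tfrac12\eta^2G^2+\zeta .
\]
Sum this inequality, divide by $\eta$, and use $4N\zeta/\eta\le4\rho D^2$. For every executed step $s$ we get
\begin{equation}\label{eq:sumQ}
\sum_{k<s}\ip{g_k}{x_k}+\Big[\rho\sum_{k<s}\ip{r_k}{x_k}+\frac{\ip{r_s}{x_s}}\eta\Big]+\frac{\|x_s\|^2-\|y_1\|^2}{2\eta}\le\frac{\eta G^2(s-1)}2+4\rho D^2 .
\end{equation}
Define $A_0=0$ and $A_s=\rho\,r_{1:s-1}+r_s/\eta$ for $s\ge1$, so that $x_s=y_1-\eta(g_{1:s-1}+A_s)$. By sublinearity of $h^\circ$, together with \eqref{eq:near}, \eqref{eq:err} and \eqref{eq:weights}, the bracket in \eqref{eq:sumQ} is at least $h^\circ(A_s)-\eps-5\rho D^2$. Thus the convex functions
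\[
F_s(B)=\sum_{k\le s}\ip{g_k}{x_k}+h^\circ(B)+\frac{\|y_1-\eta(g_{1:s}+B)\|^2-\|y_1\|^2}{2\eta}
\]
satisfy
\[
F_{s-1}(A_s)\le\tfrac12\eta G^2(s-1)+9\rho D^2+\eps .
\]
Moreover $F_0(A_0)=0$, and $F_s(A_s)=F_{s-1}(A_s)+\frac12\eta\|g_s\|^2$ for each active step $s$.

By \eqref{eq:conserve}, the left side of \eqref{eq:phase} is $F_m(A)$. A complete transfer in step $s$ leaves the anchor at $x_s$, so the amount added to $a$ up to that moment is $A_s$. Hence $A=A_m$, unless the phase closes the epoch in step $m+1$, in which case $A=(1-\lambda)A_m+\lambda A_{m+1}$. The right side of \eqref{eq:phase} bounds $F_m(A_m)$, and in the latter case it also bounds $F_m(A_{m+1})$. Convexity finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ideal}]
Let $a_e$ be the value of $a$ at the end of epoch $e$. Let $\xi_*,\Sigma_*$ and $p_{i*}$ be the final values of the variables, with the update of $\xi$ and $\Sigma$ applied to the last epoch as well. Different phases use disjoint batches, so
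\begin{equation}\label{eq:total}
\sum_{\rm phases}N\le T/2,\qquad\text{and hence}\qquad\sum_e\|a_e\|\le4\rho DT
\end{equation}
by Lemma~\ref{lem:phase}.

\emph{Counting epochs.} Every epoch but the last ends with $\|a\|_{\Sigma^{-1}}=\alpha$, and so multiplies $\det\Sigma$ by $1+\alpha^2$. By \eqref{eq:total}, $\Sigma_*\preceq(\rho D)^2(1+16T^2)I$. Thus $(1+\alpha^2)^{n_e-1}\le(1+16T^2)^d$, which gives $n_e=O(d\log^2T)$. Phase $j$ requires $2^{j+1}\le T$, so an epoch has at most $\log_2T$ phases.

\emph{The comparator.} Now index the plays and gradients by rounds. Summing \eqref{eq:conserve} over the phases gives $-\sum_{\rm active}g_t=\xi_*+\sum_ip_{i*}/\eta_i$. For every $u\in\K$, therefore,
\begin{equation}\label{eq:comp}
-\sum_{\rm active}\ip{g_t}u\le\Phi(\xi_*,\Sigma_*)+\sum_{i=0}^J\frac{\|p_{i*}\|^2+D^2}{2\eta_i}.
\end{equation}
The initial potential is at most $\rho D^2\sqrt d$. By Lemma~\ref{lem:epoch}, \eqref{eq:total}, and the subadditivity of $h^\circ$ within each epoch,
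\begin{equation}\label{eq:pot}
\Phi(\xi_*,\Sigma_*)\le\rho D^2(\sqrt d+4)+\sum_{\rm phases}h^\circ(A).
\end{equation}

\emph{Summing up.} Add \eqref{eq:phase}, over all phases, to \eqref{eq:comp} and \eqref{eq:pot}. The terms $h^\circ(A)$ cancel. The squared norms of each anchor telescope, and then cancel as well. A phase with $j<J$ has $\eta G^2m/2\le2G^2/\rho\le2\rho D^2$, and every other phase uses $\eta_J$. Since $\sum_iD^2/(2\eta_i)\le2^J\rho D^2$, we obtain
\[
\sum_{\rm active}\ip{g_t}{x_t-u}\le2^J\rho D^2+\frac{G^2T}{2^{J+1}\rho}+\rho D^2(\sqrt d+4+11n_p)+\sum_{\rm phases}\eps .
\]
The first two terms equal $GD\sqrt T\,(q+\frac1{2q})$ with $q=2^J\rho D/(G\sqrt T)\ge\frac12$. If $J>0$, then $q<1$ and they total at most $\frac32GD\sqrt T$. If $J=0$, they total at most $\rho D^2+GD\sqrt T$. By convexity of the losses, this bounds the regret of the active rounds. There are at most $3n_e$ idle rounds, and each costs at most $2GD\le2\rho D^2$.
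\end{proof}

\section{Oracle Efficiency via Stability}\label{sec:samples}

It remains to bound the sampling errors. At a fixed direction, $\hat h$ is accurate enough. The difficulty is that the directions $r_s$ depend on the sample, both through $P$ and through the gradients observed at points of $P$. The next lemma, proved in Appendix~\ref{app:conc}, charges for this dependence by the \emph{squared} distance to a fixed direction. Write $X=h-\hat h$.

\begin{lemma}\label{lem:conc}
Let $\hat h$ be built from $2N$ independent draws from $\nu$. Let $\ell\ge1$ and $\tau=D\sqrt{\ell/N}$.
\begin{enumerate}
\item[(a)] With probability at least $1-e^{-\ell}$, we have $X(r)\le18D\tau$ for all $\|r\|\le3D$.
\item[(b)] Fix $\bar r$ with $\|\bar r\|\le3D$. With probability at least $1-7Ne^{-\ell}$, all $\|r\|\le3D$ satisfy
\begin{align}
X(r)-X(\bar r)&\le\tfrac14\|r-\bar r\|^2+42\tau^2,\label{eq:c1}\\
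h^\circ(r)-\hat h(r)&\le\tfrac12\|r-\bar r\|^2+60\tau^2.\label{eq:c2}
\end{align}
\end{enumerate}
\end{lemma}

The fixed directions come from a \emph{reference trajectory}. It starts at $\bar y_1=y_1$ and faces the same losses as the phase, but uses exact projections onto $Z$:
\[
\bar x_s=\Pi_Z(\bar y_s),\qquad\bar r_s=\bar y_s-\bar x_s,\qquad\bar y_{s+1}=\bar y_s-\eta(\bar g_s+\rho\bar r_s).
\]
Here $\bar g_s$ is the gradient at $\bar x_s$ of the loss in step $s$. The trajectory runs for $4N$ steps or until round $T$, and it is used only in the analysis. As in Lemma~\ref{lem:phase}, $\|\bar r_s\|\le3D$.

\begin{lemma}\label{lem:stab}
Suppose that the losses are $\beta$-smooth with $\beta\le\rho$, and that \eqref{eq:c1} and \eqref{eq:c2} hold with $\bar r=\bar r_s$ for every $s$. Then the sampling error of the phase is at most $730\rho D^2\ell$.
\end{lemma}

\begin{proof}
Write $\Delta x=x_s-\bar x_s$, and define $\Delta r$, $\Delta y$ and $\Delta g$ likewise, so that $\Delta y=\Delta x+\Delta r$. Put $E=43\tau^2$. We have
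\[
\ip{r_s}{x_s}\ge\hat h(r_s)-\zeta,\quad\ip{\bar r_s}{x_s}\le\hat h(\bar r_s),\quad\ip{\bar r_s}{\bar x_s}=h(\bar r_s),\quad\ip{r_s}{\bar x_s}\le h(r_s).
\]
Combining these with \eqref{eq:c1} and $\zeta\le\tau^2$ gives
\begin{equation}\label{eq:mono}
\ip{\Delta r}{\Delta x}\ge X(\bar r_s)-X(r_s)-\zeta\ge-\tfrac14\|\Delta r\|^2-E .
\end{equation}
In an active step let $w=\Delta g+\rho\Delta r$. Lemma~\ref{lem:coco} gives $\ip{\Delta g}{\Delta x}\ge\|\Delta g\|^2/\rho$. Hence
\begin{align*}
\ip w{\Delta y}&\ge\frac{\|\Delta g\|^2}\rho+\ip{\Delta g}{\Delta r}+\rho\|\Delta r\|^2+\rho\ip{\Delta r}{\Delta x}\\
&\ge\frac{\|w\|^2}{2\rho}+\frac\rho2\|\Delta r\|^2+\rho\ip{\Delta r}{\Delta x}
\ \ge\ \frac{\|w\|^2}{2\rho}+\frac\rho4\|\Delta r\|^2-\rho E .
\end{align*}
Since $\Delta y_{s+1}=\Delta y_s-\eta w$ and $\eta\rho\le1$, it follows that
\[
\|\Delta y_{s+1}\|^2\le\|\Delta y_s\|^2-\tfrac12\eta\rho\|\Delta r_s\|^2+2\eta\rho E .
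\]
Also $\Delta y_1=0$, and \eqref{eq:mono} implies $\|\Delta y_s\|^2\ge\frac12\|\Delta r_s\|^2-2E$. Summing and multiplying by $2/\eta$, we find that every executed step $s$ satisfies
\[
\rho\sum_{k<s}\|\Delta r_k\|^2+\frac{\|\Delta r_s\|^2}\eta\le4E\Big(\rho(s-1)+\frac1\eta\Big).
\]
Now substitute \eqref{eq:c2} in \eqref{eq:err} and use \eqref{eq:weights}. This gives $\eps\le5\rho N(2E+60\tau^2)=730\rho D^2\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $\ell=\log(7T^3/\delta)$. Write the query of round $t$ as $\xi+\Sigma^{1/2}z_t$, where the $z_t$ are independent standard Gaussian vectors. Say that a batch \emph{opens} in round $t$ if this is the first round of an epoch or of a phase. The batch consists of the $2N$ points that the next phase would use, namely
\[
\Or(\xi+\Sigma^{1/2}z_{t'}),\qquad t\le t'<t+2N,
\]
with $\xi$ and $\Sigma$ taken at round $t$. At most $T$ batches open, and only those with $t+2N\le T$ can be used. Conditionally on the history before round $t$, the points of such a batch are independent draws from $\nu$.

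Until the next phase begins, these points affect only the two opening plays of an epoch, whose losses are ignored. The loss sequence is fixed. Hence the history before round $t$ determines whether the next phase takes place and, if so, its starting point $y_1$ and its entire reference trajectory.

We may therefore apply Lemma~\ref{lem:conc}(b), conditionally on this history, to each of the at most $4N$ directions $\bar r_s$. The failure probability is at most $28N^2e^{-\ell}\le7T^2e^{-\ell}$ per batch, and at most $\delta$ in total. Outside this event, Lemma~\ref{lem:stab} gives $\eps\le730\rho D^2\ell$ in every phase. The result follows from Theorem~\ref{thm:ideal}, since $n_p=O(d\log^3T)$ and $\rho D^2=GD+\beta D^2$.
\end{proof}

\subsection{Adaptive Adversaries}

An adaptive adversary makes the reference trajectory depend on the sample. We then fall back on the uniform bound.

\begin{proof}[Proof of Proposition~\ref{prop:adaptive}]
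Each batch is still conditionally i.i.d.\ when it opens. Take $\ell$ as above. By Lemma~\ref{lem:conc}(a), the inequality $h^\circ\le h$, and \eqref{eq:weights}, with probability at least $1-\delta$ every phase has $\eps\le90\rho D^2\sqrt{N\ell}$. By Cauchy--Schwarz and \eqref{eq:total}, these errors total $O(\rho D^2\sqrt{n_pT\ell})$. Since $n_e,n_p\le T$, we also have $n_e\le\sqrt{n_eT}$ and $n_p\le\sqrt{n_pT}$. Now apply Theorem~\ref{thm:ideal}.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

The hard set, the feasibility argument and the oblivious losses below follow \citet{Agg26}. The use of a simplex to penalize sparse combinations goes back to \citet{Jag13} and \citet{Lan13}. We give the whole proof because we need to control the dimension and to allow adaptive losses.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
On a segment of length $2D$, linear losses with independent uniform slopes $\pm G$ force regret $\Omega(GD\sqrt T)$. It remains to obtain the other terms, and we may assume $d_0\ge1$. We construct instances of radius at most $2$, with gradient norms at most $3$ and smoothness at most $b$. Scaling the set by $D/2$, and replacing $f$ by $x\mapsto(GD/6)f(2x/D)$, gives a valid instance and multiplies the regret by $GD/6$.

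\emph{The set.} Let $1\le L\le m\le d_0$ be integers with $mL\le T$. Put $p=\lceil8\log2T\rceil$ and $n=576m$, so that $mp+n\le d$. Let $\K$ be the convex hull of
\[
V=\big\{(\sigma/\sqrt{mp},\,e_i):\ \sigma\in\{-1,1\}^{mp},\ 1\le i\le n\big\}.
\]
Write its points as $(w,z)$, where $w=(w^1,\dots,w^m)$ has blocks $w^k\in\R^p$. The oracle returns the first maximizer in a fixed ordering of $V$. We may assume that it is called in every round.

Almost surely, each play lies in the convex hull of the answers received so far. To see this, fix $V'\subseteq V$. Run the learner on $\conv V'$, with the induced ordering, the same adversary and the same random seed. On the event that the answers on $\K$ up to round $t$ form the set $V'$, the two runs agree up to the play of round $t$. That play therefore lies in $\conv V'$ almost surely. There are only finitely many $V'$ and $t$.

\emph{The stages.} The game has $m$ stages of $L$ rounds each, followed by zero losses. Draw $\theta_1,\dots,\theta_m$ independently and uniformly from $\{-1,1\}^p$. Every loss in stage $k$ will contain the term
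\[
\phi_k(w)=1/\sqrt m-\ip{\theta_k}{w^k}/\sqrt p,
\]
which is nonnegative on $\K$. All these terms vanish at the comparator $u=(\theta/\sqrt{mp},\mathbf 1/n)$.

The answers received before stage $k$ are independent of $\theta_k$. By Hoeffding's inequality, with probability at least $1-Te^{-p/8}\ge\frac12$ they all have $\phi_k\ge1/(2\sqrt m)$. Call the stage \emph{good} in this case. Write a play $x_t=(w_t,z_t)$ of the stage as a convex combination of answers, and let $\lambda_t$ be the weight on answers received during the stage. Let $I$ be the set of simplex coordinates of all the answers of the stage. Then $|I|\le L$, and in a good stage
\begin{equation}\label{eq:trade}
\phi_k(w_t)\ge\frac{1-\lambda_t}{2\sqrt m},\qquad\ip{\mathbf 1_I}{z_t}\ge\lambda_t .
\end{equation}
In both cases below, the losses are nonnegative on $\K$, the learner loses at least $3L/(8\sqrt m)$ in a good stage, and $u$ loses at most $1/(16\sqrt m)$ per round. The expected regret is then at least
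\[
m\Big(\frac{3L}{16\sqrt m}-\frac L{16\sqrt m}\Big)=\frac{L\sqrt m}8 ,
\]
and some fixed $\theta$ achieves this bound.

\emph{(a) Oblivious adversary.} Take
\[
m=\big\lfloor\min\big\{d_0,\max\{(T/b)^{2/3},\sqrt T\}\big\}\big\rfloor,\qquad L=\lfloor\min\{m,b\sqrt m\}\rfloor .
\]
Then $mL\le\min\{m^2,bm^{3/2}\}\le T$, and $L\sqrt m$ is at least a constant times the minimum in (a). Let $\kappa=L/\sqrt m\le b$. In stage $k$ use
\[
f_t(w,z)=\phi_k(w)+H(z),\qquad H(z)=\max_{\|q\|\le1}\Big\{\ip qz-\frac{\|q\|^2}{2\kappa}\Big\}.
\]
The Huber function $H$ is convex, $1$-Lipschitz and $\kappa$-smooth, and $0\le H(z)\le\kappa\|z\|^2/2$. Thus $f_t(u)\le\kappa/(2n)\le1/(16\sqrt m)$. The vector $q=\lambda_t\mathbf 1_I/\sqrt m$ has norm at most one, and it shows that $H(z_t)\ge\lambda_t^2/(2\sqrt m)$. In a good stage, \eqref{eq:trade} now gives
\[
f_t(x_t)\ge\frac{1-\lambda_t+\lambda_t^2}{2\sqrt m}\ge\frac3{8\sqrt m}.
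\]

\emph{(b) Adaptive adversary.} Take $L=m=\lfloor\min\{d_0,\sqrt T\}\rfloor$. The adversary runs gradient ascent against the learner's simplex coordinates. It sets $q_t=0$ in the first round of each stage. Within the stage, $q_{t+1}$ is the projection of $q_t+z_t$ onto the unit ball. In stage $k$ it uses
\[
f_t(w,z)=\phi_k(w)+\ip{q_t}z+\tfrac12\|z\|^2 .
\]
This loss is $1$-smooth, and its gradient has norm at most $\sqrt5$ on $\K$. It is nonnegative on $\K$ because $q_t$ has nonnegative entries. Also $f_t(u)\le1/\sqrt n+1/(2n)\le1/(16\sqrt m)$.

Let $q=\mathbf 1_I/(2\sqrt m)$, so that $\|q\|\le\frac12$. Summing $\|q_{t+1}-q\|^2\le\|q_t-q+z_t\|^2$ over the stage gives
\[
\sum_t\Big(\ip{q_t}{z_t}+\tfrac12\|z_t\|^2\Big)\ge\sum_t\ip q{z_t}-\tfrac12\|q\|^2\ge\sum_t\frac{\lambda_t}{2\sqrt m}-\frac18 .
\]
With \eqref{eq:trade}, the loss in a good stage is at least $\sqrt m/2-1/8\ge3\sqrt m/8$, as required.
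\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The upper bound is Theorem~\ref{thm:main} with $\delta=1/T$. The hypotheses imply that each of $d^{3/2}$, $b^{1/3}T^{2/3}$ and $T^{3/4}$ is at least $bd$. If $d_0\ge1$, then $d_0=\Omega(d/\log T)$ and Theorem~\ref{thm:lower}(a) applies. Otherwise $bd=O(\log^{3/2}T)$, and the $\sqrt T$ term suffices.
\end{proof}

\section{Discussion}

For smooth losses and an oblivious adversary, replacing projections by one linear optimization per round costs an additive $\tilde O(d)$ in regret. \citet{HM20} propose to compare algorithms by the total number of gradient and oracle calls needed to reach average regret $\epsilon$. In this measure our algorithm needs $\tilde O(\epsilon^{-2}+d/\epsilon)$ calls, whereas the dependence of theirs on $\epsilon$ is cubic.

The improvement is in regret and oracle complexity. Our algorithm stores past answers and solves a least-squares problem over them in each round, so it does considerably more arithmetic than theirs. We have not optimized this cost, the constants or the logarithmic factors.

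Two regimes remain open. For constant smoothness and $d>T^{2/3}$, our bounds do not determine how the oblivious regret passes from $T^{2/3}$ to $T^{3/4}$. For linear losses, our lower bound does not apply, and the term $GDd$ in Theorem~\ref{thm:main} may be improvable.

\appendix

\section{Proof of the concentration bounds}\label{app:conc}

We use three standard facts, all of which can be found in \citet{BLM13}.
\begin{itemize}
\item \emph{Bernstein's inequality.} The average of $N$ i.i.d.\ centered variables, of absolute value at most $B$ and variance at most $V$, exceeds $\sqrt{2V\ell/N}+B\ell/(3N)$ with probability at most $e^{-\ell}$.
\item \emph{Bounded differences.} Suppose that a function of $N$ independent variables changes by at most $c$ when one of them is changed. Then it exceeds its mean by more than $c\sqrt{N\ell/2}$ with probability at most $e^{-\ell}$.
\item \emph{Symmetrization and contraction.} The expected supremum of a centered empirical process is at most twice the Rademacher average of its class. For independent uniform signs $\epsilon_k$ and $1$-Lipschitz functions $\psi_k$ with $\psi_k(0)=0$, we have $\E\sup_{t\in\mathcal T}\sum_k\epsilon_k\psi_k(t_k)\le\E\sup_{t\in\mathcal T}\sum_k\epsilon_kt_k$ for every bounded $\mathcal T\subset\R^N$.
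\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Let $c_k=(v_k+v_k')/2$ and $q_k=(v_k-v_k')/2$, both of norm at most $D$. Then $\hat h$ is the average of the i.i.d.\ $D$-Lipschitz functions
\[
\varphi_k(r)=\max\{\ip r{v_k},\ip r{v_k'}\}=\ip r{c_k}+|\ip r{q_k}|,
\]
whose mean is $h$. For $R>0$ put $Y_R=\sup_{\|r-\bar r\|\le R}\{X(r)-X(\bar r)\}$. Symmetrize, and apply contraction to $t\mapsto|\ip{\bar r}{q_k}+t|-|\ip{\bar r}{q_k}|$. This gives
\[
\E Y_R\le\frac{2R}N\Big(\E\Big\|\sum_k\epsilon_kc_k\Big\|+\E\Big\|\sum_k\epsilon_kq_k\Big\|\Big)\le\frac{4RD}{\sqrt N}\le4R\tau .
\]
Changing one pair changes $Y_R$ by at most $2DR/N$. Hence $Y_R\le(4+\sqrt2)R\tau\le6R\tau$ with probability at least $1-e^{-\ell}$. The choice $\bar r=0$, $R=3D$ proves (a).

For (b), apply this bound to the radii $R=\tau,2\tau,\dots,6N\tau$, the last of which is at least $6D$. Given $r$, let $\Delta=\|r-\bar r\|\le6D$. One of the radii lies in $[\Delta,\Delta+\tau]$, so
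\[
X(r)-X(\bar r)\le6\tau(\Delta+\tau)\le\tfrac14\Delta^2+42\tau^2 .
\]
This is \eqref{eq:c1}.

Next, let $\sigma(r)$ be the standard deviation of $\ip rv$ under $\nu$. It is a seminorm with $\sigma(r)\le D\|r\|$. For $\|r\|\le3D$,
\[
\sigma(r)^2=\tfrac12\E\ip r{v-v'}^2\le D\|r\|S(r)\le3D^2S(r).
\]
The variable $\varphi_k(\bar r)$ is within $6D^2$ of its mean. Its variance is at most $\E(\varphi_k(\bar r)-\ip{\bar r}\mu)^2\le2\sigma(\bar r)^2$. By Bernstein's inequality, $X(\bar r)\le2\tau\sigma(\bar r)/D+2\tau^2$ with probability at least $1-e^{-\ell}$. On this event, since $\sigma(\bar r)\le\sigma(r)+D\Delta$, every $\|r\|\le3D$ satisfies
\[
X(\bar r)\le2\tau\sqrt{3S(r)}+2\tau\Delta+2\tau^2\le\tfrac14S(r)+\tfrac14\Delta^2+18\tau^2 .
\]
Adding \eqref{eq:c1} and using $h^\circ-\hat h=X-\frac14S$ gives \eqref{eq:c2}. We have used $6N+1\le7N$ events in all.
\end{proof}

\section{Miscellaneous proofs}\label{app:misc}

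\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
Let $W\sim\Gau(\xi,\Sigma)$ and $c\sim\Gau(1,1)$ be independent. Then $W+ca$ has law $\Gau(\xi+a,\Sigma+aa^\top)$. Put $\psi(y)=\ip a{\Or(y)-\mu}$. We have
\[
\E\psi(W)=0,\qquad|\psi|\le2D\|a\|,\qquad\E|\psi(W)|\le S(a),
\]
the last by Jensen's inequality. Since $\M(W)\ge\ip W{\Or(W+ca)}$,
\begin{equation}\label{eq:inc}
\Phi(\xi+a,\Sigma+aa^\top)-\Phi(\xi,\Sigma)\le\E\big[c\ip a{\Or(W+ca)}\big]=\ip a\mu+\E[c\,\psi(W+ca)].
\end{equation}
Let $\theta=\|a\|_{\Sigma^{-1}}\le\alpha\le1/40$ and $U=a^\top\Sigma^{-1}(W-\xi)\sim\Gau(0,\theta^2)$. For fixed $c$, the density of the law of $W+ca$ with respect to that of $W$ is $\Lambda_c=\exp(cU-c^2\theta^2/2)$. Completing the square in $c$ gives
\[
\omega:=\E_c[c\Lambda_c]=\frac{1+U}{(1+\theta^2)^{3/2}}\exp\Big(\frac{(1+U)^2}{2(1+\theta^2)}-\frac12\Big).
\]
The last term of \eqref{eq:inc} equals $\E[\omega\psi(W)]=\E[(\omega-1)\psi(W)]$.

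If $|U|\le1/10$, the formula gives $0.8\le\omega\le1.23$. This event therefore contributes at most $S(a)/4$. Its complement has probability at most $2\exp(-1/(200\alpha^2))=2T^{-8}$. Moreover $\E\omega=1$, so
\[
\E(\omega-1)^2\le\E\omega^2\le\E[c^2\Lambda_c^2]=\E[c^2e^{c^2\theta^2}]\le3 .
\]
By Cauchy--Schwarz, the complement contributes at most $2D\|a\|\sqrt6\,T^{-4}\le D\|a\|/T$. Hence \eqref{eq:inc} is at most $\ip a\mu+S(a)/4+D\|a\|/T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coco}]
First let $f$ be twice continuously differentiable near the segment from $x'$ to $x$. Then $\nabla f(x)-\nabla f(x')=H(x-x')$, where $H$ is the average Hessian along the segment. Since $0\preceq H\preceq\beta I$, we have $H^2\preceq\beta H$, which is the claim. Mollification preserves convexity and $\beta$-smoothness, so the claim extends to every convex $\beta$-smooth function on an open convex set. If $f$ is given only on $\K$, apply this to the relative interior of $\K$ and extend by continuity.
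\end{proof}

\end{document}
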